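# Exact means in Gaussian belief propagation: a proof by substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation computes exact marginals on a tree, and it is often run unchanged on graphs with loops. Weiss and Freeman proved that for jointly Gaussian variables every fixed point of the algorithm yields the exact posterior means, whatever the graph. Earlier proofs unwrap the graph into a tree, pass through the Bethe free energy, or refactor the distribution into node and pair beliefs.

Here we prove the theorem by substituting the update rule into the equation for the mean of a belief, first into one term and then into all of them. The proof takes a few lines and covers vector-valued nodes and any splitting of the potentials. It assumes only that the matrices inverted by the algorithm are invertible.

The same substitution proves convergence under diagonal dominance without an unwrapped tree. We also recover the formulas for the errors in the means and variances.

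---

Many tasks in coding, vision and signal processing call for the posterior marginals of a large set of variables that interact locally. A graphical model records the interactions as edges. When the edges form a tree, Pearl's belief propagation [10] finds the marginals by passing messages between neighbors. On a graph with loops the same rules count evidence more than once, yet they often work well, most famously in turbo decoding [7].

For Gaussian models, Weiss and Freeman [15] explained much of this success. They showed that:

- At any fixed point, on any graph, the means of the beliefs are the true posterior means. This is their main theorem (claims 5 and 5a of [15]).
- If the potentials are diagonally dominant, the algorithm converges.
- The errors in the means and variances can be written in terms of covariances on an unwrapped tree.

In this paper we give a simpler proof of the main theorem. It rests on one elementary fact: a map $g$ sends a fixed point of $f\circ g$ to a fixed point of $g\circ f$. Section 1 states the algorithm, and section 2 contains the whole proof. Section 3 derives the other two results, and section 6 compares the argument with earlier ones. The separate results of [15] on non-Gaussian max-product are not treated here.

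## 1 Belief propagation in Gaussian Markov random fields

### 1.1 The model and exact inference

Take a finite graph with a hidden vector $x_i$ at each node $i$, and let $N(i)$ be the set of neighbors of $i$. Once the observed values have been absorbed into the node potentials, the posterior is proportional to $\prod_i\Psi_i\prod_{\{i,j\}}\Psi_{ij}$. The second product runs over the edges, and

$$\Psi_i(x_i)=\exp\left(-\tfrac12x_i^TD_ix_i+h_i^Tx_i\right), \tag{1}$$

$$\Psi_{ij}(x_i,x_j)=\exp\left(-\tfrac12x_i^TA_{ij}x_i-x_i^TJ_{ij}x_j-\tfrac12x_j^TA_{ji}x_j\right). \tag{2}$$

Here $D_i$ and $A_{ij}$ are symmetric and $J_{ji}=J_{ij}^T$. The posterior precision matrix $J$ is positive definite. Its off-diagonal blocks are the $J_{ij}$, and its diagonal blocks are $J_{ii}=D_i+\sum_{k\in N(i)}A_{ik}$. The posterior mean $\mu$ is the unique solution of $J\mu=h$, that is, of

$$J_{ii}\mu_i+\sum_{k\in N(i)}J_{ik}\mu_k=h_i\qquad\text{for all } i. \tag{3}$$

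### 1.2 The update rules

The message from $i$ to $j$ and the belief at $i$ are given by

$$m_{ij}(x_j)\leftarrow\alpha\int\Psi_{ij}\,\Psi_i\prod_{k\in N(i)\setminus j}m_{ki}\;dx_i,\qquad b_i=\alpha\,\Psi_i\prod_{k\in N(i)}m_{ki}, \tag{4}$$

where $\alpha$ stands for a constant. As in [15], the messages have Gaussian form, $m_{ij}(x_j)=\alpha\exp(-\frac12x_j^TP_{ij}x_j+n_{ij}^Tx_j)$. Put

$$Q_{ij}=D_i+A_{ij}+\sum_{k\in N(i)\setminus j}P_{ki},\qquad q_{ij}=h_i+\sum_{k\in N(i)\setminus j}n_{ki}. \tag{5}$$

Completing the square in (4) gives the usual rules

$$P_{ij}\leftarrow A_{ji}-J_{ji}Q_{ij}^{-1}J_{ij},\qquad n_{ij}\leftarrow-J_{ji}Q_{ij}^{-1}q_{ij}. \tag{6}$$

The belief $b_i$ has precision $P_i=D_i+\sum_{k\in N(i)}P_{ki}$. Its mean $\hat\mu_i$ is the unique solution $x_i$ of

$$D_ix_i+\sum_{k\in N(i)}\left(P_{ki}x_i-n_{ki}\right)=h_i. \tag{7}$$

These are equations 15–20 of [15] in information form. The updates and the means are defined when the matrices $Q_{ij}$ and $P_i$ are invertible, and this is understood whenever we speak of a fixed point. The question is how $\hat\mu$ compares with $\mu$.

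## 2 Fixed points of the message updates

**Claim 1 (Weiss and Freeman):** On any graph, with nodes of any dimensions, every fixed point of (6) satisfies $\hat\mu=\mu$.

The idea is to read the message from $i$ to $j$ as the value that $x_i$ takes in response to a given $x_j$. The mean of a belief is the one value that returns unchanged from a round trip along an edge.

*Proof:* Define the *response*

$$\phi_{ij}(x_j)=Q_{ij}^{-1}\left(q_{ij}-J_{ij}x_j\right). \tag{8}$$

In this notation, rule (6) for the message from $k$ to $i$ reads

$$P_{ki}x_i-n_{ki}=A_{ik}x_i+J_{ik}\,\phi_{ki}(x_i)\qquad\text{for all }x_i. \tag{9}$$

Substitute (9) into *one* term of (7), say $k=j$. By (5), equation (7) becomes $Q_{ij}x_i+J_{ij}\phi_{ji}(x_i)=q_{ij}$, which says

$$x_i=\phi_{ij}\bigl(\phi_{ji}(x_i)\bigr). \tag{10}$$

So $\hat\mu_i$ is the only point fixed by $\phi_{ij}\circ\phi_{ji}$, and likewise $\hat\mu_j$ is the only point fixed by $\phi_{ji}\circ\phi_{ij}$. Applying $\phi_{ji}$ to both sides of (10) shows that $\phi_{ji}(\hat\mu_i)$ is fixed by $\phi_{ji}\circ\phi_{ij}$. Hence, for every neighbor $j$ of $i$,

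$$\phi_{ji}(\hat\mu_i)=\hat\mu_j. \tag{11}$$

Now substitute (9) into *every* term of (7), at $x_i=\hat\mu_i$. By (11), the result is $J_{ii}\hat\mu_i+\sum_{k\in N(i)}J_{ik}\hat\mu_k=h_i$. This is (3), so $\hat\mu=\mu$. □

In particular, suppose that the messages in a run of (4) converge and the limiting beliefs are proper Gaussians. Each convergent integral gives $P_{ji}\preceq A_{ij}$, so $Q_{ij}\succeq P_i\succ0$ in the limit. The limit is then a fixed point by continuity, and its means are exact.

## 3 Dynamics of the message updates

In this section the nodes are scalar; section 4.3 covers vectors. The messages start as constants, $P^0_{ij}=n^0_{ij}=0$, and are updated in parallel. We write $Q^t_{ij},q^t_{ij},\phi^t_{ij}$ for the quantities (5) and (8) formed from the messages of iteration $t-1$. Then (9) holds for each $t\ge1$, with the superscript $t$ on both sides.

**Claim 2:** Suppose that for some $0<\lambda<1$, all $i$ and all $j\in N(i)$,

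$$\sum_{k\in N(i)}|J_{ik}|\le\lambda J_{ii},\qquad |J_{ij}|<D_i+A_{ij}. \tag{12}$$

Then (1) every update is defined and the messages converge to a fixed point, and (2) $|\hat\mu_i^t-\mu_i|=O(\lambda^t)$.

Claim 4 of [15] assumes $D_i>0$ and $|J_{ij}|<A_{ij}$, which imply (12).

The error formulas of [15] refer to the unwrapped tree, so we need that tree in order to state them. Its nodes are the non-backtracking walks of length at most $t$ from node 1, each joined to its one-step extensions. A walk is a *copy* of the node where it ends, and the potentials (1) and (2) are copied accordingly.

Let $\tilde J$ and $\tilde h$ be the analogues of $J$ and $h$ on this tree. Let $c$ be the root row of $\tilde J^{-1}$, which lists the covariances between the root and the nodes of the tree. Let $S_t$ be the sum of the entries of $c$ over the copies of node 1 other than the root. Write $\sigma^2=(J^{-1})_{11}$ for the true variance at node 1 and $\hat\sigma_t^2=1/P_1^t$ for the variance of its belief.

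**Claim 3:** Whenever the first $t\ge1$ updates and the belief at node 1 are defined,

$$\hat\mu_1^t=\mu_1+c\,r,\qquad \hat\sigma_t^2=\sigma^2+c\,r'-S_t, \tag{13}$$

where $r$ and $r'$ vanish except at depth $t$ and have entries bounded independently of $t$. Moreover, $\hat\mu^t_1\to\mu_1$ and $\hat\sigma_t^2+S_t\to\sigma^2$ if either (12) holds or the sum of $|c_w|$ over the nodes $w$ at depth $t$ tends to zero.

Together, claims 2 and 3 contain claims 1, 2 and 4 of [15], as well as the two limits established there under claim 3.

### 3.1 Proof of claim 2

By definition, $\phi_{ij}^{t+1}(u)$ solves $Q_{ij}^{t+1}x+J_{ij}u=q_{ij}^{t+1}$. For $t\ge1$, substitute (9) for every incoming message and divide by $J_{ii}$. The equation becomes

$$x=J_{ii}^{-1}\Bigl(h_i-J_{ij}u-\sum_{k\in N(i)\setminus j}J_{ik}\phi^t_{ki}(x)\Bigr). \tag{14}$$

In the same way, equation (7) for $\hat\mu_i^t$ becomes

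$$x=J_{ii}^{-1}\Bigl(h_i-\sum_{k\in N(i)}J_{ik}\phi^t_{ki}(x)\Bigr). \tag{15}$$

The slope of $\phi^1_{ij}$ is $-J_{ij}/(D_i+A_{ij})$, which has modulus less than 1. We can therefore choose $R>0$ so large that every $\phi_{ij}^1$ maps $I=[-R,R]$ into itself and $|h_i|/J_{ii}+\lambda R\le R$ for every $i$.

**Interval lemma:** For all $t\ge1$, each $\phi^t_{ij}$ maps $I$ into $I$, each $\hat\mu_i^t$ lies in $I$, and both $Q_{ij}^{t+1}$ and $P_i^t$ are at least $(1-\lambda)J_{ii}$.

*Proof:* Suppose the responses of iteration $t$ map $I$ into $I$, as they do for $t=1$. Being affine, they have slopes of modulus at most 1. For $u\in I$, the right side of (14) is then an affine map of $I$ into $I$ whose slope $\ell$ satisfies $|\ell|\le\lambda$. Thus $Q_{ij}^{t+1}=(1-\ell)J_{ii}\ge(1-\lambda)J_{ii}$, and the unique solution $\phi_{ij}^{t+1}(u)$ lies in $I$. The same reasoning applies to (15). □

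**Contraction lemma:** Put $\delta_t=2R\lambda^{t-1}$. For all $s\ge t\ge1$ and $u,v\in I$,

$$|\phi_{ij}^t(u)-\phi_{ij}^s(v)|\le\max\{|u-v|,\ \delta_t\}. \tag{16}$$

*Proof:* For $t=1$ this holds because both values lie in $I$. Assume it for $t$, and let $a=\phi_{ij}^{t+1}(u)$ and $b=\phi_{ij}^{s+1}(v)$, which lie in $I$. Subtracting the two instances of (14) gives

$$|a-b|\le\lambda\max\{|u-v|,\ |a-b|,\ \delta_t\}.$$

If the maximum is $|a-b|$, then $a=b$. Otherwise $|a-b|\le\max\{|u-v|,\delta_{t+1}\}$. □

Taking $u=v$ in (16) shows that the responses converge on $I$. Their coefficients therefore converge, and by (9) so do the messages. The interval lemma keeps $Q_{ij}$ and $P_i$ away from zero, so the limit is a fixed point, and claim 1 gives $\hat\mu^t\to\mu$.

Finally, subtracting two instances of (15) gives $|\hat\mu_i^t-\hat\mu_i^s|\le\lambda\max\{|\hat\mu_i^t-\hat\mu_i^s|,\delta_t\}$. Hence $|\hat\mu_i^t-\hat\mu_i^s|\le\lambda\delta_t$, and letting $s\to\infty$ yields $|\hat\mu_i^t-\mu_i|\le2R\lambda^t$. □

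### 3.2 Proof of claim 3

For the means we condense the computation in [15]. The variances then need no computation of their own.

Solve $\tilde J\tilde x=\tilde h$ by eliminating the nodes at depths $t,t-1,\dots,1$. Consider a copy of $i$ at depth $t+1-s$ whose parent is a copy of $j$. By (9) and induction on $s$, its row reads $Q^s_{ij}x_i+J_{ij}x_j=q^s_{ij}$ when its turn comes. The root row ends as (7) at iteration $t$. So $\tilde J$ is invertible, $c\tilde h=\hat\mu_1^t$, and the root entry of $c$ is $\hat\sigma_t^2$.

Let $\bar\mu$ assign $\mu_i$ to every copy of $i$, and put $r=\tilde h-\tilde J\bar\mu$. Then $c\,r=\hat\mu_1^t-\mu_1$. A node at depth less than $t$ has all its neighbors, so its entry of $r$ vanishes by (3). At depth $t$, each entry is one of the finitely many numbers $h_i-(D_i+A_{ij})\mu_i-J_{ij}\mu_j$. This proves the first formula in (13).

Now replace $h$ by the unit vector at node 1, which leaves $c$ and all the variances unchanged. The true mean at node 1 becomes $\sigma^2$. The vector $\tilde h$ becomes the indicator of the copies of node 1, so the mean of the belief becomes $c\tilde h=\hat\sigma_t^2+S_t$. The second formula in (13) is therefore a special case of the first.

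Under either of the two further hypotheses, $\hat\mu_1^t\to\mu_1$ for every $h$. This follows from claim 2 in one case and from (13) in the other. The unit vector then gives $\hat\sigma_t^2+S_t\to\sigma^2$. □

## 4 Extensions

### 4.1 Larger cliques

Claim 1 also holds for the sum-product algorithm with Gaussian factors of any size. This includes Pearl's algorithm on a Bayesian network, which has one factor for each node together with its parents [4]. We thus obtain corollary 1 of [15] without clustering nodes.

Write the factor on a set of nodes $a$ as $\exp(-\frac12x_a^TJ^ax_a+x_a^Th^a)$, and put $g^a(x_a)=J^ax_a-h^a$. Let $(P_{ai},n_{ai})$ be its message to $i\in a$. The mean $\hat\mu_i$ is the unique solution of $\sum_{a\ni i}(P_{ai}x_i-n_{ai})=0$. For each factor $a$, consider the equations

$$g^a_k(z)+\sum_{b\ni k,\ b\ne a}(P_{bk}z_k-n_{bk})=0,\qquad k\in a. \tag{17}$$

Integrating out the variables other than $x_i$ amounts to setting $z_i=x_i$ and solving the equations with $k\neq i$. As before, the matrix inverted in this step is assumed invertible. Call the resulting vector $\Phi_{ai}(x_i)$. The update rule is $P_{ai}x_i-n_{ai}=g_i^a(\Phi_{ai}(x_i))$.

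At a fixed point, $\Phi_{ai}(x_i)$ therefore satisfies the remaining equation $k=i$ exactly when $x_i=\hat\mu_i$. So (17) has the single solution $\Phi_{ai}(\hat\mu_i)$, whose $i$th entry is $\hat\mu_i$. Since this holds for every $i\in a$, that solution is $\hat\mu_a$. The equation defining $\hat\mu_i$ now reads $\sum_{a\ni i}g_i^a(\hat\mu_a)=0$, which is row $i$ of $J\hat\mu=h$. □

### 4.2 General linear systems

The derivation of $J\hat\mu=h$ in section 2 used neither symmetry nor positivity. It applies as written when (5)–(7) are run on any square block system. This gives the exactness of fixed points for nonsymmetric systems, which Fanaskov [1] proved by adapting the unwrapped tree.

### 4.3 Vector nodes and walk-summable models

Claim 1 was proved for vector nodes. Claim 3 carries over on taking $c$ to be a block row and using one unit vector for each component of node 1.

For claim 2, give each node its own norm and replace (12) by

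$$\sum_{k\in N(i)}\|J_{ii}^{-1}J_{ik}\|\le\lambda,\qquad\|(D_i+A_{ij})^{-1}J_{ij}\|<1.$$

The proof then applies to the iteration (6), with balls of radius $R$ in place of $I$. The matrices $Q_{ij}^{t+1}$ and $P_i^t$ have the form $J_{ii}(\mathrm{Id}-L)$ with $\|L\|\le\lambda$, so their inverses stay bounded. A different treatment of vector nodes is given in [2].

A scalar model is *walk-summable* if the matrix $M$ with zero diagonal and entries $M_{ik}=|J_{ik}|/J_{ii}$ has spectral radius less than 1. In that case $w=\sum_{s\ge0}M^s\mathbf 1$ is positive and $Mw=w-\mathbf 1<w$. With all $A_{ij}=0$, the norms $|x_i|/w_i$ satisfy both conditions above. This recovers the convergence theorem of Malioutov, Johnson and Willsky [5].

## 5 An example

Take the complete graph on four nodes with $D_i=11$, $A_{ij}=0$, $J_{ij}=-3$ and $h=(28,0,0,0)$. The true mean is $(5,3,3,3)$, and each true variance is $5/28$.

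If all the $Q_{ij}$ at a fixed point equal $Q$, then $Q=11-18/Q$, so $Q$ is 9 or 2. The two fixed points are listed below, where $j$ and $k$ denote distinct nodes other than 1.

| $Q$ | $n_{1j}$ | $n_{j1}$ | $n_{jk}$ | $P_i$ | $\phi_{1j}(x)$ | $\phi_{j1}(x)$ | $\hat\mu$ |
|---|---|---|---|---|---|---|---|
| $9$ | $12$ | $4$ | $6$ | $8$ | $(12+x)/3$ | $(4+x)/3$ | $(5,3,3,3)$ |
| $2$ | $3/2$ | $-27/2$ | $-9/2$ | $-5/2$ | $(1+3x)/2$ | $(3x-9)/2$ | $(5,3,3,3)$ |

In both rows $\phi_{1j}(3)=5$ and $\phi_{j1}(5)=3$, as (11) requires. The algorithm converges to the first row, where its variance $1/8$ is too small. In the second row the integrals in (4) converge, but the beliefs are not probability densities. Equation (7) still returns the exact means, and the proof of claim 1 covers this case without change.

## 6 Discussion

Independently of [15], Rusmevichientong and Van Roy [13] proved exactness of the means on the turbo decoding graph. Walk-sum arguments [5, 9] prove it for walk-summable models. For arbitrary fixed points on arbitrary graphs, we know of three earlier routes.

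- **The unwrapped tree** [15, 1]. One builds a deep tree, alters its leaves so that it carries copies of the fixed-point messages, and transfers its linear equations back to the graph.
- **The Bethe free energy** [16, appendix B]. The Gaussian Bethe entropy does not involve the means, so they are exact at stationary points. To reach belief propagation, one also needs the theorem that its fixed points are such stationary points [18].
- **Reparameterization** [14], written out in [12, lemmas 3 and 4, theorem 5]. One introduces a pair belief on each edge, shows that the node and pair beliefs refactor the whole distribution, and shows that they are consistent at a fixed point. One then deduces that each pair belief is a proper Gaussian with mode $(\hat\mu_i,\hat\mu_j)$, and differentiates the factorization.

The third route is the shortest complete earlier proof that we know, and it is the closest to ours. Equation (11) plays the part of its consistency step. The proof in section 2 obtains (11) directly from the uniqueness of the solution of (7). It needs no pair beliefs, no global factorization, no positivity and no differentiation. This is why it also applies to nonsymmetric systems, where there is no distribution to refactor.

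The ingredients are not new. The responses are the back-substitution maps of Gaussian elimination, whose link with belief propagation is described in [11, 1]. Messages that record responses to a neighbor's value also appear in graphical games [3]. The fact about $f\circ g$ and $g\circ f$ is the elementary form of the "rolling rule" of fixed-point calculus [6]. Moallemi and Van Roy [8, lemma 2] use the relation that (9) and (11) give at the true solution, in the converse direction, to construct initial messages that stay exact. Reading a variance as the response of a mean to a unit field is the method of linear response [17].

Convergence under scaled diagonal dominance, with geometric rates, is also known [5, 8, 9, 19], and we claim no new convergence criterion. What this paper contributes is the round-trip equation (10) as a route to the main theorem, together with the use of the same substitution to prove convergence.
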